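\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\title{Random Caching with User-Dependent Popularity Profiles:\\ A 5/3 Law for the Waiting Time under Disc Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a network in which users and small base stations (SBSs) form independent Poisson point processes. Each SBS covers a disc and fills its cache independently, according to a law that may depend on its position. Every user has its own unknown popularity profile, and the profiles may vary with position arbitrarily. We ask how long the base station (BS) must observe requests to bring the offloading loss within $\epsilon$ of that of the best such strategy. Suppose that the cell radius is at least twice the SBS range, that a user has on average at least one SBS in range, and that the library is at least about twice the storage in range. For small $\epsilon$ and fixed confidence, hearing from $\Theta(S\epsilon^{-5/3})$ distinct users is then sufficient and, in the worst case, necessary, where $S$ is the mean storage serving the cell. The constants are absolute, and the library size does not appear. This gives the minimax waiting time, and a user density below which no waiting time suffices. For $T$ arbitrary requests at arbitrary positions, the minimax regret against time-varying strategies that download $V$ files, $S\le V\le T$, is $V^{3/5}T^{2/5}$ up to a factor $O(\log^2T)$; the learner's own downloads are not charged. Finally, for every infinite family of coverage regions of finite VC dimension, the worst-case exponent of $1/\epsilon$ is $1+1/(2-2\alpha)$, where $\alpha$ is the discrepancy exponent of the family.
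\end{abstract}

\section{Introduction}
A cache at a small base station (SBS) relieves the backhaul only if it holds the files that nearby users go on to request. Those files have to be identified from earlier requests, and a small cell sees few of them. The time for which a network must observe its users before it can cache well is therefore a basic design quantity.

Bharath and Nagananda \cite{BN} studied this waiting time for random caching in a Poisson network. With $N$ files, they showed that a time of order $\epsilon^{-2}N^2\log N$ brings the offloading loss within $\epsilon$ of the optimum, provided that the user density exceeds a threshold. Parametric profiles were treated in \cite{BNP}, and time-varying profiles under a mixing condition in \cite{BNGP}. These works give sufficient conditions, with one profile for all users and one caching law for all SBSs. The first problem left open in \cite{BN} is to drop the assumptions that the profile is common to all users and constant in time.

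Differences between users change what has to be learned. Suppose that the cell consists of $k$ large districts of equal area, each interested in its own cacheful of equally popular files. Let $\mu$ be the mean number of SBSs in range of a user. A common caching law serves at most a fraction $\mu/k$ of the requests, whereas storing the local favourites serves about $1-e^{-\mu}$. The base station (BS) must therefore learn a map from positions to caching laws.

Several lines of work bear on this problem. With known demand, random placement was optimized in \cite{BG}, heterogeneous preferences were considered in \cite{LY}, and the optimization of Poisson intensities was developed in \cite{MZ}. Context-dependent demand was learned in \cite{MASK} under a smoothness assumption. For arbitrary requests at a single cache or a fixed network of caches, the minimax regret grows as $\sqrt T$ \cite{PDVI,BBS}, which corresponds to a waiting time of order $\epsilon^{-2}$. For the related task of learning a BS intensity from sampled user positions, \cite{SGR} gives sufficient sample sizes of order $\epsilon^{-4}$ or $\epsilon^{-3}$, up to logarithms.

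\subsection{Main contributions of this paper}
We keep the network, the protocol and the loss of \cite{BN}, and remove both of its assumptions on demand. No smoothness, clustering or parametric form is put in their place. The benchmark is the best strategy in which each SBS draws its cache independently, knowing its own position. We obtain three results.
\begin{enumerate}[1)]
\item We determine, up to absolute constants, how many users must be heard in the worst case (Theorem~\ref{thm:main}). For $\mu\ge1$ and fixed confidence the answer is $S\epsilon^{-5/3}$, where $S$ is the mean storage serving the cell. Minimizing the empirical loss attains it for every library. The converse holds for all learning rules, when $\epsilon$ is small and the cell and library are not too small. The minimax waiting time and the user density threshold follow.
\item Under the same conditions on the network, the exponent survives with no statistical assumption on the requests. The minimax regret against strategies that download $V\in[S,T]$ files is $V^{3/5}T^{2/5}$, up to a factor $O(\log^2T)$ (Theorem~\ref{thm:online}).
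\item For any infinite family of coverage regions of finite VC dimension, the worst-case exponent is determined by combinatorial discrepancy (Theorem~\ref{thm:geom}). It is $3/2$ for translates of a hexagon, $5/3$ for discs and $7/4$ for balls in space.
\end{enumerate}

The proofs borrow several ideas. Entropy bounds for convex hulls \cite{BP} would give the exponent $5/3$ in the upper bound, but with $S^{4/3}$ in place of $S$. We obtain the linear dependence from a size-sensitive partial colouring, in the manner of \cite{Mat,Ezra,DEG}. A link between discrepancy and the shattering dimension of a convex hull appears in \cite{Men}. The online rule combines stratified sampling \cite{Mat} with projected exponential weights \cite{HW}; unbiased random comparators were used for dynamic regret in \cite{Wang}.

Section~\ref{sec:model} describes the model, Section~\ref{sec:learn} states the results, and Section~\ref{sec:conc} discusses what remains open. The proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\B(x,r)$ is an open disc.

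\section{System Model and Communications Protocol}\label{sec:model}
Users and SBSs form independent Poisson point processes (PPPs) in the plane, with densities $\lambda_u$ and $\lambda_s$. A BS serves the cell $\B(0,R)$. The library has $N$ files of equal size, and each SBS can store $M$ of them. A user at $x$ can download from any SBS in $\B(x,\gamma)$; as in \cite{BN}, interference is not modelled. Define
\[
\mu\triangleq\lambda_s\pi\gamma^2,\qquad \bar\mu\triangleq\min\{\mu,1\},\qquad S\triangleq M\lambda_s\pi(R+\gamma)^2,\qquad N_0\triangleq2\lceil M\max\{\mu,1\}\rceil .
\]

An SBS at $y$ draws its cache independently of the other SBSs, and stores file $i$ with probability $b_i(y)$. A \emph{strategy} is thus a measurable map
\[
b:\B(0,R+\gamma)\to[0,1]^N\quad\text{with}\quad\sum_i b_i(y)\le M\text{ for all }y .
\]
Every such vector of probabilities is realized by a random set of at most $M$ files \cite{BG}. The rule of \cite{BN}, which makes $M$ independent draws from $(\pi_i)$, is the case $b_i(y)=1-(1-\pi_i)^M$.

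A request is a pair $z=(x,i)$ of a position and a file. By independent thinning, the number of SBSs that can serve it is Poisson with mean $\mu_b(z)$. The request therefore misses with probability $\ell_b(z)$, where
\begin{equation}\label{eq:loss}
\mu_b(x,i)\triangleq\lambda_s\int_{\B(x,\gamma)}b_i(y)\,dy,\qquad \ell_b(z)\triangleq e^{-\mu_b(z)} .
\end{equation}

Each user has its own popularity profile. Given the positions, the profiles are independent, and the law of a profile is an arbitrary measurable function of the user's position. We call this family of laws the \emph{population}. Let $P$ be the law of a request of a typical user, that is, a new user placed uniformly in the cell. In units of the time the BS takes to send one file, the offloading loss is
\[
\T(b,P)\triangleq\E_{z\sim P}\,\ell_b(z),\qquad \T^*(P)\triangleq\min_b\T(b,P).
\]
It is convex in $b$. The minimum is attained, because the strategies form a weakly compact subset of $L_2$ and, by dominated convergence, $\T(\cdot,P)$ is weakly sequentially continuous.

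\section{Learning Complexity}\label{sec:learn}
\begin{defn}[Request Model]
Each user makes requests at the times of an independent Poisson process of rate $\lambda_r$, choosing the files independently from its own profile. The BS sees the user, position, time and file of every request made in its cell during $[0,\tau]$.
\end{defn}

A learning rule turns these observations into a strategy $\hat b$, possibly at random. It is \emph{$(\epsilon,\delta)$-accurate} if, for every population, $\T(\hat b,P)\le\T^*(P)+\epsilon$ with probability at least $1-\delta$. The minimax waiting time $\tau^*$ is the infimum of the times $\tau$ at which an accurate rule exists. Similarly, $n^*$ is the infimum of the numbers $\bar n$ for which an accurate rule exists when the data are a Poisson number of independent draws from $P$, with mean $\bar n$.

\subsection{Learning from heterogeneous users}
The number of users who make a request by time $\tau$ is Poisson with mean
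\[
\bar n(\tau)\triangleq\lambda_u\pi R^2(1-e^{-\lambda_r\tau}).
\]
The \emph{plug-in rule} takes the first requests $z_1,\dots,z_n$ of these users and minimizes $\sum_j\ell_b(z_j)$ over all strategies. At most $n$ files enter this sum, and only through the averages of $b$ on the $O(n^2)$ faces cut out by $n$ circles. The rule is thus a convex program of polynomial size, with no tuning parameter.

\begin{thm}\label{thm:main}
Let $0<\epsilon\le1$ and $0<\delta\le1/8$, and put
\[
K\triangleq\frac{\bar\mu^{1/3}S}{\epsilon^{5/3}}+\frac{\log(1/\delta)}{\epsilon}.
\]
\begin{enumerate}[(a)]
\item The minimax waiting time is
\begin{equation}\label{eq:tau}
\tau^*=\begin{cases}\dfrac1{\lambda_r}\log\dfrac{1}{1-n^*/(\lambda_u\pi R^2)}&\text{if }\lambda_u>n^*/(\pi R^2),\\[2mm] \infty&\text{otherwise.}\end{cases}
\end{equation}
\item For all $N$ and $R$, the plug-in rule is $(\epsilon,\delta)$-accurate once $\bar n(\tau)\ge CK$, and $n^*\le CK$.
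\item If $R\ge2\gamma$, $N\ge N_0$ and $\epsilon\le c\bar\mu^2$, then $n^*\ge cK$.
\end{enumerate}
\end{thm}
\emph{Proof:} See Appendix~\ref{app:main}. $\blacksquare$

Under the conditions of (c), with $\mu\ge1$ and $\delta$ fixed, the theorem has the following consequences.
\begin{enumerate}[(1)]
\item The threshold density is of order $M\lambda_s\epsilon^{-5/3}$. Formula \eqref{eq:tau} has the same shape as the sufficient condition in \cite{BN}. With a common profile, however, one user observed for long enough reveals everything. Here no rule is accurate below the threshold.
\item At twice the threshold density or more,
\[
\tau^*\asymp\frac{M\lambda_s}{\lambda_u\lambda_r}\,\epsilon^{-5/3},
\]
whatever the values of $N$, $R$ and $\gamma$.
\item A waiting time of this order remains necessary if all users at the same position have the same profile. The exponent comes from spatial variation alone.
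\end{enumerate}

\subsection{Learning without stationarity}
Now let $z_1,\dots,z_T$ be any sequence of requests in the cell. An online rule knows $T$ and chooses a strategy $b^{(t)}$ from $z_1,\dots,z_{t-1}$. Its loss in round $t$ is $\ell_{b^{(t)}}(z_t)$. This is the miss probability whenever the sequence does not depend on the realized SBS positions and cache contents.

We compare the rule with sequences of strategies $a^{(1)},\dots,a^{(T)}$ chosen in hindsight. With $a^{(0)}=0$, the mean number of files that the SBSs must download to follow such a sequence is its \emph{volume}
\[
\lambda_s\sum_{t=1}^T\sum_{i}\int\big(a_i^{(t)}(y)-a_i^{(t-1)}(y)\big)^+dy .
\]
A fixed strategy has volume at most $S$. The regret $\mathcal R_T(V)$ of a rule is the supremum of $\sum_t[\ell_{b^{(t)}}(z_t)-\ell_{a^{(t)}}(z_t)]$ over all request sequences and all comparators of volume at most $V$.

\begin{thm}\label{thm:online}
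Let $\mu\ge1$, $R\ge2\gamma$ and $T\ge S$. For every $N$, there is one online rule such that
\[
\mathcal R_T(V)\le CV^{3/5}T^{2/5}\log^2T\qquad\text{for all }V\in[S,T].
\]
If $N\ge N_0$, every online rule has $\mathcal R_T(V)\ge cV^{3/5}T^{2/5}$ for all $V\in[S,T]$.
\end{thm}
\emph{Proof:} See Appendix~\ref{app:online}. $\blacksquare$

In particular, the average loss is within $\epsilon$ of that of the best fixed strategy after $S\epsilon^{-5/3}$ requests, up to logarithmic factors.

\subsection{Other coverage geometries}
Let $X$ and $Y$ be Borel subsets of Euclidean spaces. Suppose that an SBS with parameter $y\in Y$ covers the region $C_y\subseteq X$, where $\{(x,y):x\in C_y\}$ is Borel. A network with geometry $\mathcal C=\{C_y\}$ consists of a law for the user position, an SBS intensity measure $\Lambda$ on $Y$, and values of $M$ and $N$. Strategies are now defined on $Y$, and \eqref{eq:loss} becomes
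\[
\mu_b(x,i)=\int\one\{x\in C_y\}\,b_i(y)\,\Lambda(dy).
\]
Fix $S\ge1$. Let $n_{\mathcal C}(\epsilon)$ be the supremum of $n^*$, at $\delta=1/8$, over all such networks with $M\Lambda(Y)\le S$.

Let $\mathrm{disc}(m)$ be the least $d$ such that any set of at most $m$ points of $X$ can be given signs $\pm1$ whose sum over every $C_y$ lies in $[-d,d]$. The \emph{discrepancy exponent} is $\alpha\triangleq\limsup_{m\to\infty}\log\mathrm{disc}(m)/\log m$.

\begin{thm}\label{thm:geom}
If $\mathcal C$ contains infinitely many distinct sets and has finite VC dimension, then
\[
\limsup_{\epsilon\to0}\frac{\log n_{\mathcal C}(\epsilon)}{\log(1/\epsilon)}=1+\frac1{2(1-\alpha)} .
\]
\end{thm}
\emph{Proof:} See Appendix~\ref{app:geom}. $\blacksquare$

Known discrepancy bounds \cite{Mat} give the following exponents.
\begin{center}
\begin{tabular}{lcc}
Coverage regions & $\alpha$ & Exponent of $1/\epsilon$\\ \hline
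Translates of a fixed convex polygon & $0$ & $3/2$\\
Discs of arbitrary radii in the plane & $1/4$ & $5/3$\\
Balls of arbitrary radii in $\mathbb R^3$ & $1/3$ & $7/4$
\end{tabular}
\end{center}

\section{Concluding Remarks}\label{sec:conc}
Position-dependent random caching can be learned with no assumption on how tastes vary across the cell. In the regime of Theorem~\ref{thm:main}(c), and at fixed confidence, the number of users that must be heard is proportional to the installed storage and does not grow with the library. Its dependence on the accuracy is set by the shape of the coverage regions. Three questions remain.
\begin{enumerate}[(1)]
\item The lower bounds use the full class of independent caching strategies. They are not claimed against the smaller benchmark obtained by drawing $M\ge2$ files with replacement.
\item The rule in Theorem~\ref{thm:online} is not shown to be computationally efficient, and its own downloads are not charged. The logarithmic gap in that theorem is also open.
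\item Fading softens the boundary of a coverage region, and interference couples the regions. Either may change the exponent.
\end{enumerate}

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
In the disc model we rescale lengths so that $\gamma=1$. Relative entropy is denoted by $D(\cdot\Vert\cdot)$.

\subsection{The waiting time formula}
The first requests of the users heard by time $\tau$ form a Poisson sample from $P$ with mean $\bar n(\tau)$. A Poisson sample can be thinned to any smaller mean, so an accurate rule exists whenever $\bar n(\tau)>n^*$.

Conversely, every $P$ arises from the population in which a user at $x$ draws one file from $P(\cdot\mid x)$ and requests only that file. For these populations, all the observations can be simulated from the first requests without knowing $P$. An accurate rule therefore requires $\bar n(\tau)\ge n^*$. Solving for $\tau$ proves (a).

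\subsection{The upper bound}
We first construct a partial colouring for discs. It bounds the shattering dimension of the losses, and that dimension controls the plug-in rule.

\begin{lem}\label{lem:pack}
There is an absolute constant $C_1\ge1$ with the following property. Let $W$ be a finitely supported measure on the plane, of total mass at most $w$. Consider a family of unit discs, each of mass at most $k$, whose pairwise symmetric differences have mass at least $\sigma>0$. Then the family has at most $\max\{1,C_1wk/\sigma^2\}$ members.
\end{lem}
\emph{Proof:} We use the shallow packing theorem \cite{DEG}. Suppose that a set system on $n$ points has, on any $m$ of them, $O(ml)$ traces of size at most $l$, for $1\le l\le m$. Let $1\le\sigma\le\min\{2k,cn\}$. Then a subfamily of sets of size at most $k$, differing pairwise in more than $\sigma$ points, has $O(nk/\sigma^2)$ members.

Unit discs satisfy the hypothesis, even when points are repeated. Indeed, the trace of $\B(y,1)$ records which of the unit discs centred at the $m$ points contain $y$. Shrinking those discs slightly and then perturbing their centres preserves every trace and puts them in general position. An arrangement of $m$ discs in general position has $O(ml)$ faces of depth at most $l$ \cite{Sha}.

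If the family in the lemma has two members, then $\sigma\le\min\{2k,w\}$. Approximate a large multiple of $W$ by repeated points, halving $\sigma$ to absorb the rounding. Then add distant points to enlarge $n$ by a constant factor, and apply the theorem. $\blacksquare$

\begin{lem}\label{lem:col}
For any $m$ points in the plane and $0<\beta\le1$, there is $a\in[-1,1]^m$ such that $|a_j|\ge1/2$ for at least $m/2$ indices, and every trace $E$ of a unit disc satisfies
\[
\Big|\sum_{j\in E}a_j\Big|\le\beta|E|+C\beta^{-1/3}.
\]
\end{lem}
\emph{Proof:} The partial colouring theorem \cite{LM} states the following. Given finitely many vectors $v\in\mathbb R^m$ and numbers $c_v\ge0$ with $\sum_ve^{-c_v^2/16}\le m/16$, there is $a\in[-1,1]^m$ with $|\langle a,v\rangle|\le c_v\norm{v}_2$ for all $v$, and $|a_j|\ge1/2$ for at least $m/2$ indices.

Fix $k_0\ge1$. For $r=0,1,\dots$, put $k_r=2^rk_0$ and $\sigma_r=2^r\sqrt{128C_1k_0}$, stopping at the first $r$ with $k_r\ge m$. Let $\mathcal E_r$ be the family of traces of size at most $k_r$. For $0\le s\le s_r\triangleq\lfloor\log_2\min\{k_r,m\}\rfloor$, choose a maximal subfamily $\mathcal N_{r,s}\subseteq\mathcal E_r$ whose members differ pairwise in at least $2^s$ points. Then $\mathcal N_{r,0}=\mathcal E_r$, and Lemma~\ref{lem:pack} gives $|\mathcal N_{r,s}|\le C_1mk_r4^{-s}$. Put $\mathcal N_{r,s_r+1}=\{\emptyset\}$.

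For $s\le s_r$, each $E\in\mathcal N_{r,s}$ differs from some $E'\in\mathcal N_{r,s+1}$ in fewer than $2^{s+1}$ points. Form the vector $v=\one_E-\one_{E'}$, and define $c_v$ by $e^{-c_v^2/16}=\min\{1,(2^s/\sigma_r)^3\}$. Then
\[
\sum_ve^{-c_v^2/16}\le\sum_r\frac{m2^{-r}}{128}\sum_s\min\Big\{\frac{\sigma_r^2}{4^s},\frac{2^s}{\sigma_r}\Big\}\le\sum_r\frac{m2^{-r}}{32}\le\frac m{16}.
\]
Let $a$ be the resulting partial colouring. For $E\in\mathcal E_r$, the vector $\one_E$ is a sum of one vector $v$ from each level $s$. Hence
\[
|\langle a,\one_E\rangle|\le\sum_{s:\,2^s<\sigma_r}2^{(s+1)/2}\sqrt{48\log(\sigma_r/2^s)}\le C\sqrt{\sigma_r}\le C_22^{r}k_0^{1/4},
\]
where $C_2\ge1$ is absolute. The least $r$ with $E\in\mathcal E_r$ satisfies $2^r\le1+2|E|/k_0$. Taking $k_0=(2C_2/\beta)^{4/3}$ gives the claim. $\blacksquare$

A class of functions \emph{$\eta$-shatters} $z_1,\dots,z_m$ if there are levels $r_j$ with the following property: for every set of indices, some $f$ in the class has $f(z_j)\le r_j$ on that set and $f(z_j)\ge r_j+\eta$ off it. Let $v(\eta)$ be the largest number of requests that are $\eta$-shattered by the losses $\{\ell_b\}$.

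\begin{lem}\label{lem:fat}
In the disc model, $v(\eta)\le C\bar\mu^{1/3}S\eta^{-4/3}$ for all $\eta>0$.
\end{lem}
\emph{Proof:} Let the requests $z_j=(x_j,i_j)$ be shattered, and put $t_j=-\log(r_j+\eta)\ge0$. Since $r_j>0$, we have $\eta e^{t_j}<1$ and
\[
-\log r_j=t_j-\log(1-\eta e^{t_j})\ge t_j+\eta e^{t_j}.
\]
So, for every set of indices, some strategy has $\mu_b(z_j)\ge t_j+\eta e^{t_j}$ on that set and $\mu_b(z_j)\le t_j$ off it. In particular $t_j+\eta e^{t_j}\le\mu$.

Suppose that $\Delta\ge0$ and that real numbers $d_j$ satisfy $\sum_{j:\,i_j=i,\ x_j\in\B(y,1)}d_j\le\Delta$ for all $y$ and $i$. Use the strategy belonging to the set $\{j:d_j>0\}$, and exchange sum and integral in \eqref{eq:loss}. This gives
\begin{equation}\label{eq:dual}
\sum_jd_jt_j+\eta\sum_jd_j^+e^{t_j}\le\sum_jd_j\mu_b(z_j)\le S\Delta .
\end{equation}

Fix an integer $l\ge0$ and keep only the $m_l$ requests with $t_j\in[l,l+1)$. Suppose that $m_l>0$. Put $\eta_l=\eta e^l$, $s_l=\min\{l+1,\mu\}$ and $\beta=\eta_l/(32s_l)$. Then $t_j\le s_l$, and $\beta\le1/32$ because $\eta_l\le\bar\mu\le s_l$.

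Translate the requests for different files far apart in the plane, and apply Lemma~\ref{lem:col}. Both $d_j=a_j-\beta$ and $d_j=-a_j-\beta$ are admissible in \eqref{eq:dual}, with $\Delta=C\beta^{-1/3}$. Adding the two inequalities yields
\[
2CS\beta^{-1/3}\ge\eta_l\sum_j(|a_j|-\beta)^+-2\beta m_ls_l\ge\frac{m_l\eta_l}8-\frac{m_l\eta_l}{16}.
\]
Thus $m_l\le CSs_l^{1/3}(\eta e^l)^{-4/3}$. Since $s_l\le(l+1)\bar\mu$, summing over $l$ proves the lemma. $\blacksquare$

\begin{lem}\label{lem:erm}
In any coverage geometry, suppose that $v(\eta)\le H\eta^{-q}$ for all $\eta>0$, where $1\le q<2$. Given $n$ independent draws from $P$, with probability at least $1-\delta$ every minimizer $\hat b$ of the empirical loss satisfies
\[
\T(\hat b,P)-\T^*(P)\le C_q\Big[(H/n)^{2/(2+q)}+\frac{\log(1/\delta)}n\Big],
\]
where $C_q$ depends only on $q$.
\end{lem}
\emph{Proof:} We begin with the entropy of the losses. Suppose that the shattering dimension $v'$ of a class satisfies $v'(4\eta)\le v'(\eta)/2$ for all $\eta$. By \cite[Theorem~1.3]{RV1}, the logarithm of its $\eta$-packing number in $L_2$ of any finitely supported probability measure is then at most $Cv'(c\eta)$. Adjoin new points $1,2,\dots$ to the domain, and extend each $\ell_b$ in all ways that give the point $j$ a value in $[0,(H/j)^{1/q}]$. The extended class has $\lfloor H\eta^{-q}\rfloor\le v'(\eta)\le2\lfloor H\eta^{-q}\rfloor$, so it meets the hypothesis. The $L_2$ entropy of $\{\ell_b\}$ is therefore at most $CH\eta^{-q}$.

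Let $b^*$ be optimal, and let $f_b=\ell_b-\ell_{b^*}$. The loss of the strategy $(b+b^*)/2$ is $\sqrt{\ell_b\ell_{b^*}}$, and
\[
\tfrac12(\ell_b+\ell_{b^*})-\sqrt{\ell_b\ell_{b^*}}=\tfrac12\big(\sqrt{\ell_b}-\sqrt{\ell_{b^*}}\big)^2\ge f_b^2/8 .
\]
Taking expectations and using the optimality of $b^*$ gives $\E f_b^2\le4\E f_b$.

Let $\phi(r)=\E\sup\frac1n\sum_j\theta_jf_b(z_j)$, where the $\theta_j$ are independent uniform signs and the supremum is over all $b$ with $\E f_b^2\le r$. The class is separable in the uniform norm, so the supremum is measurable. By symmetrization and contraction, the squared empirical radius of this subclass has mean at most $r+4\phi(r)$. Dudley's entropy integral and Jensen's inequality give
\[
\phi(r)\le C_q\sqrt{H/n}\,\big(r+4\phi(r)\big)^{(2-q)/4}.
\]
Put $r_n=(H/n)^{2/(2+q)}$. Treating the cases $\phi(r)\ge r$ and $\phi(r)<r$ separately, we find that $4\phi(r)\le\psi(r)\triangleq C_q(r_n+\sqrt{r_nr})$. The function $\psi$ is increasing, $\psi(r)/\sqrt r$ is decreasing, and its fixed point satisfies $r^*\le C_qr_n$.

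These are the hypotheses of \cite[Theorem~3.3]{BBM} for a $[-1,1]$-valued class with $\E f^2\le4\E f$. That theorem gives, with probability at least $1-\delta$ and for all $b$,
\[
\E f_b\le2\Big(\frac1n\sum_jf_b(z_j)\Big)^++C\Big(r^*+\frac{\log(1/\delta)}n\Big).
\]
The first term vanishes at $\hat b$. $\blacksquare$

Apply Lemma~\ref{lem:erm} with $q=4/3$, $H=C\bar\mu^{1/3}S$ and confidence parameter $\delta/2$. It shows that any sample of size $n\ge CK$ suffices. A Poisson variable of mean $\bar n$ falls below $\bar n/2$ with probability at most $e^{-\bar n/8}$, which is at most $\delta/2$ when $\bar n\ge CK$. This proves (b).

\subsection{The lower bound}
The next construction works in any geometry. In the disc model, $C_y=\B(y,1)$ and $\Lambda(dy)=\lambda_sdy$.

Take $L\ge M$ pairs of files $(l,+)$ and $(l,-)$, and put $b_0=M/(2L)$. Assume that $w(x)\triangleq b_0\Lambda\{y:x\in C_y\}\le1/2$ for all $x$. For measurable functions $u=(u_1,\dots,u_L)$ with values in $[-1,1]$, define
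\[
h^u_l(x)=b_0\int\one\{x\in C_y\}u_l(y)\,\Lambda(dy),\qquad P^u\big((l,\pm)\mid x\big)=\frac{e^{\pm h_l^u(x)}}{Z(x)} .
\]
Here $|h_l^u|\le1/2$ and $Z=\sum_l2\cosh h_l^u\in[2L,3L]$. Other files are never requested. Write $\norm{h}^2=\frac1L\sum_l\E\,h_l(x)^2$, where $x$ is the position of the typical user.

\begin{lem}\label{lem:est}
Each strategy $b$ determines a function $\hat h$ such that, for all $u$ and $u'$,
\begin{equation}\label{eq:est}
\T(b,P^u)-\T^*(P^u)\ge\tfrac1{15}\norm{\hat h-h^u}^2,\qquad D(P^u\Vert P^{u'})\le\norm{h^u-h^{u'}}^2 .
\end{equation}
Moreover, let $u$ be random, with $\Pr\{\norm{h^u-g}^2\le15\epsilon\}\le\kappa$ for every fixed $g$. Suppose that an $(\epsilon,1/8)$-accurate rule uses a sample whose size is fixed at $\bar n$ or is Poisson with mean $\bar n$. Then, for every fixed $u'$,
\begin{equation}\label{eq:fano}
\bar n\,\E\norm{h^u-h^{u'}}^2\ge\tfrac78\log(1/\kappa)-\log2 .
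\end{equation}
\end{lem}
\emph{Proof:} The strategy $b^u_{l,\pm}=b_0(1\pm u_l)$ fills every cache, and $\mu_{b^u}(x,(l,\pm))=w(x)\pm h^u_l(x)$. Hence the differences $\Delta_i(x)=\mu_b(x,i)-\mu_{b^u}(x,i)$, over the $2L$ files, have a nonpositive sum. Also $P^u(i\mid x)\ell_{b^u}(x,i)=e^{-w}/Z$ for each of these files. Therefore
\[
\T(b,P^u)-\T(b^u,P^u)=\E\frac{e^{-w}}Z\sum_i(e^{-\Delta_i}-1)\ge\E\frac{e^{-w}}Z\sum_i(e^{-\Delta_i}-1+\Delta_i).
\]
Let $\hat h_l$ be $\mu_b(\cdot,(l,+))-w$, clipped to $[-1/2,1/2]$. Then $\hat h_l-h_l^u$ lies in $[-1,1]$, and between $0$ and $\Delta_{l,+}$. The function $e^{-t}-1+t$ increases as $t$ moves away from $0$, and is at least $t^2/3$ on $[-1,1]$. Since $e^{-1/2}/9>1/15$, the first inequality follows.

For the second, $D(P^u(\cdot\mid x)\Vert P^{u'}(\cdot\mid x))$ is a second-order Taylor remainder of the function $\log\sum_ie^{t_i}$. Along the segment joining the two parameter vectors, all probabilities are at most $e^{1/2}/(2L)$, and so is the norm of the Hessian. The remainder is thus at most $\frac{e^{1/2}}{2L}\sum_l(h_l^u-h_l^{u'})^2$.

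For \eqref{eq:fano}, compare the joint law of $u$ and the data with the law under which the data come from $P^{u'}$, independently of $u$. Their relative entropy is at most the left side of \eqref{eq:fano}. The event $\norm{\hat h-h^u}^2\le15\epsilon$ has probability at least $7/8$ under the first law and at most $\kappa$ under the second. The data processing inequality completes the proof. $\blacksquare$

In the disc model take $L=N_0/2$. Then $w=b_0\mu$ is constant, and $\bar\mu/4\le w\le\bar\mu/2$.

Fix a smooth radial function $\varphi\ge0$, not identically zero, supported in $\B(0,1/2)$, whose Laplacian $\chi=\nabla^2\varphi$ satisfies $|\chi|\le1$. For small $\zeta>0$, choose $Q\asymp R^2/\zeta^2$ disjoint squares of side $\zeta$ in $\B(0,R-1)$, with centres $y_k$. For $\theta\in\mathbb R^J$, where $J=LQ$, put
\[
u_l(y)=\sum_k\theta_{lk}\,\chi\big((y-y_k)/\zeta\big).
\]
Then $h^u_l=(w/\pi)\one_{\B(0,1)}*u_l$ is supported in the cell. Write $h^u=A\theta$. We claim that the linear map $A$ has Hilbert--Schmidt and operator norms satisfying
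\begin{equation}\label{eq:norms}
\norm{A}_{\rm HS}^2\ge c_1w^2\zeta^3,\qquad\norm{A}_{\rm op}^2\le Cw^2\zeta^3/J ,
\end{equation}
where $c_1>0$ is absolute and $\zeta$ is below an absolute constant.

For the first bound, consider the radial function $g=\one_{\B(0,1)}*\chi(\cdot/\zeta)$. At scale $\zeta$ the disc converges to a half-plane, so as $\zeta\to0$,
\[
\zeta^{-2}g(1+\zeta s,0)\to\int_{v_1>s}\chi(v)\,dv=-\frac d{ds}\int\varphi(s,v_2)\,dv_2 .
\]
The limit is continuous and not identically zero. Polar coordinates and Fatou's lemma give $\int g^2\ge c\zeta^5$ for small $\zeta$. Hence $\norm{A}_{\rm HS}^2\ge cQw^2\zeta^5/R^2$, as required.

For the second bound, let $\tilde u_l$ be defined like $u_l$, with $\varphi$ in place of $\chi$. Then $u_l=\zeta^2\nabla^2\tilde u_l$, and both functions have $L_2(\mathbb R^2)$ norm at most $C\zeta\norm{\theta_{l\cdot}}_2$. The Fourier transform of the unit disc is bounded by $C|\omega|^{-3/2}$. We apply this bound to $u_l$ when $|\omega|\ge1/\zeta$. When $|\omega|<1/\zeta$ we pass to $\tilde u_l$, and use $\zeta^2|\omega|^{1/2}\le\zeta^{3/2}$. Plancherel's theorem gives
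\[
\int(\one_{\B(0,1)}*u_l)^2\le C\zeta^5\norm{\theta_{l\cdot}}_2^2 .
\]
So $\norm{A}_{\rm op}^2\le Cw^2\zeta^5/(LR^2)$, which proves \eqref{eq:norms}.

Choose $\zeta$ by $c_1w^2\zeta^3=64\epsilon$. The hypothesis $\epsilon\le c\bar\mu^2$ makes $\zeta$ as small, and $J$ as large, as we need. Let $\theta$ consist of independent uniform signs, so that $|u_l|\le1$. The small ball inequality \cite[Corollary~2.4]{RV2} states that, for every fixed $g$,
\[
\Pr\big\{\norm{A\theta-g}<\tfrac12\norm{A}_{\rm HS}\big\}\le2\exp\big(-c\norm{A}_{\rm HS}^2/\norm{A}_{\rm op}^2\big).
\]
We may thus take $\kappa=2e^{-cJ}$. Also $\norm{A\theta}^2\le C\epsilon$ by \eqref{eq:norms}. With $u'=0$, inequality \eqref{eq:fano} gives $\bar n\ge cJ/\epsilon$. Since $Lw=M\mu/2$, we have $J\asymp LR^2(w^2/\epsilon)^{2/3}\asymp\bar\mu^{1/3}S\epsilon^{-2/3}$. Therefore
\begin{equation}\label{eq:low}
\bar n\ge c\bar\mu^{1/3}S\epsilon^{-5/3}.
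\end{equation}

For the term in $\delta$, take all $u_l$ equal to $4\sqrt\epsilon/w$, or all equal to $-4\sqrt\epsilon/w$. The two functions $h^u$ are at distance $8\sqrt\epsilon>2\sqrt{15\epsilon}$. By \eqref{eq:est}, an accurate rule distinguishes them with both error probabilities at most $\delta$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-64\bar n\epsilon}$, so $\bar n\ge c\epsilon^{-1}\log(1/\delta)$. Together with \eqref{eq:low}, this proves (c).

Finally, suppose that every user at $x$ has the profile $P^u(\cdot\mid x)$. The relative entropy between the laws of all the observations is then $\lambda_u\pi R^2\lambda_r\tau\,D(P^u\Vert P^{u'})$. The same argument gives $\lambda_u\pi R^2\lambda_r\tau\ge cK$, which is consequence (3) after the theorem. $\blacksquare$

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}
We replace the comparator by a few random atoms with the same mean, and run exponential weights over the positions of the atoms. The next lemma keeps the variance of this replacement small.

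\begin{lem}\label{lem:strat}
Let $W$ be a finitely supported measure on the plane, of mass at most $1$. Let $0<\xi\le1$, and let $J_0$ be a positive integer. Suppose that a measure $\nu$ on the plane has mass at most $J_0\xi$, and that $\int W(\B(y,1))\,\nu(dy)\le1$. Then $\nu=\xi\sum_{j=1}^{J_0}\rho_j$, where each measure $\rho_j$ has mass at most $1$ and
\[
\sum_j\int\rho_j(\B(x,1))\big[1-\rho_j(\B(x,1))\big]W(dx)\le C\xi^{-1/2}(1+\log J_0).
\]
\end{lem}
\emph{Proof:} Use the pseudometric $d(y,y')=W(\B(y,1)\triangle\B(y',1))$. We remove pieces from $\nu$ one at a time. Suppose that the remainder $\nu'$ has mass $s\ge2\xi$. By Markov's inequality, the set $\{y:W(\B(y,1))\le2/s\}$ has $\nu'$-mass at least $s/2$. By Lemma~\ref{lem:pack}, it is covered by at most $s/(2\xi)$ balls of $d$-radius $\sigma=2\sqrt{C_1\xi}/s$.

One of these balls has $\nu'$-mass at least $\xi$. Let $\rho$ be the normalized restriction of $\nu'$ to that ball, and remove $\xi\rho$. Its term in the sum equals $\frac12\iint d(y,y')\rho(dy)\rho(dy')\le\sigma$.

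Each step lowers $s$ by $\xi$, so these terms total at most $2\sqrt{C_1/\xi}\,\log J_0$. When $s<2\xi$, split the remainder into $\lceil s/\xi\rceil$ equal pieces, each of which contributes at most $1/4$. Complete the list with zero measures. $\blacksquare$

We first construct a rule for a known value $V\in[1,T]$. The hypotheses imply $T\ge S\ge9$.

\emph{Step 1: Removing the library size.} Give files the labels $1,\dots,T$ in order of first appearance. The rule maintains a strategy on labels, and deploys only the coordinates whose labels are already attached to files. Call a round \emph{new} if its file has not appeared before, and \emph{old} otherwise. In a new round the regret is at most $1-\ell_{a^{(t)}}(z_t)\le\mu_{a^{(t)}}(z_t)$. This is at most the volume that the comparator spends on the requested file. New rounds therefore contribute at most $V$ in total. From now on the comparator is relabelled, and files that are never requested are dropped.

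\emph{Step 2: A measure for the comparator.} Extend the comparator to $2^d\in[T,2T)$ rounds by repeating $a^{(T)}$. Let $\mathcal I$ be the family of dyadic intervals of $\{1,\dots,2^d\}$, which has $d+1$ levels. Put
\[
\Omega=\B(0,R+1)\times\{1,\dots,T\}\times\mathcal I,\qquad G_t=\{(y,i,I):y\in\B(x_t,1),\ i=i_t,\ t\in I\}.
\]
Let $\Gamma$ be $\lambda_sdy$ times counting measure on $\Omega$, so that $\Gamma(\Omega)\le4T^3$. Call a measure $\nu$ on $\Omega$ \emph{feasible} if it has a $\Gamma$-density $g$ such that $(\sum_{I\ni t}g(\cdot,i,I))_i$ is a strategy for every $t$. The loss of that strategy on $z_t$ is $e^{-\nu(G_t)}$.

The comparator is represented by the feasible measure $\nu$ with density
\[
g(y,i,I)=\min_{t\in I}a_i^{(t)}(y)-\min_{t\in I'}a_i^{(t)}(y)\in[0,1],
\]
where $I'$ is the parent of $I$, and the second term is zero at the root. At each $(y,i)$, one child of $I'$ has $g=0$. For the other child, $g$ is at most the variation of $a_i^{(t)}(y)$ within $I'$. The comparator starts from zero, so its total decrease is at most its total increase. Each level therefore has $\nu$-mass at most $2V$.

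\emph{Step 3: Random atoms.} Put $\xi=\frac12(V/T)^{2/5}$, $J_0=\lceil2V/\xi\rceil$, $J=(d+1)J_0$ and $m_t=\nu(G_t)$. Fix a level, and place its sheets $(i,I)$ far apart in one plane. Each request lies on exactly one sheet, and we give request $t$ the weight $e^{-m_t/2}/T$. Lemma~\ref{lem:strat} applies to the part of $\nu$ on this level, because $m_te^{-m_t/2}\le1$. Combining the levels gives $\nu=\xi\sum_{j=1}^J\rho_j$, with
\begin{equation}\label{eq:var}
\sum_tv_te^{-m_t/2}\le CT\xi^{3/2}\log^2T,\qquad\text{where } v_t\triangleq\xi^2\sum_j\rho_j(G_t)[1-\rho_j(G_t)] .
\end{equation}

Make each $\rho_j$ a probability measure by placing its missing mass at an extra point $*$, and let $\rho=\prod_j\rho_j$. For $\omega\in(\Omega\cup\{*\})^J$, let $\nu_\omega$ put mass $\xi$ at each $\omega_j\ne*$. Then $\E_\rho\nu_\omega=\nu$. Using independence, the bound $e^s\le1+s+s^2$ for $|s|\le1$, and $v_t\le\xi m_t\le m_t/2$, we get
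\begin{equation}\label{eq:approx}
\E_\rho e^{-\nu_\omega(G_t)}\le e^{-m_t+v_t}\le e^{-m_t}+v_te^{-m_t/2}.
\end{equation}

Let $\tilde q_1$ be the law under which the $\omega_j$ are independent, each equal to $*$ with probability $1/2$ and otherwise drawn from $\Gamma/\Gamma(\Omega)$. This law depends on neither the requests nor the comparator. Since $\rho_j\le\Gamma/\xi$ on $\Omega$,
\begin{equation}\label{eq:kl}
D(\rho\Vert\tilde q_1)\le J\log(8T^3/\xi)\le C(V/\xi)\log^2T .
\end{equation}

\emph{Step 4: The rule.} Let $\mathcal Q$ be the set of laws $q$ for which $\E_q\nu_\omega$ is feasible. It is convex, closed in total variation, and contains $\rho$. By \cite[Theorems~2.1 and~2.2]{Csi}, whenever $D(\rho\Vert\tilde q)<\infty$, the function $D(\cdot\Vert\tilde q)$ has a minimizer $q$ over $\mathcal Q$, and $D(\rho\Vert q)\le D(\rho\Vert\tilde q)$.

In round $t$, the rule computes this minimizer $q_t$ for $\tilde q_t$, and deploys the round-$t$ strategy of $\E_{q_t}\nu_\omega$. After seeing $z_t$, it sets $f_t(\omega)=e^{-\nu_\omega(G_t)}$ if the round is old, and $f_t=0$ if it is new. It then updates
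\[
d\tilde q_{t+1}=Z_t^{-1}e^{-f_t}\,dq_t,\qquad Z_t=\E_{q_t}e^{-f_t}.
\]
We have $D(\rho\Vert\tilde q_{t+1})=D(\rho\Vert q_t)+\E_\rho f_t+\log Z_t$. So all these divergences are finite, and telescoping gives
\[
\sum_{t\text{ old}}(-\log Z_t)\le\sum_{t\text{ old}}\E_\rho f_t+D(\rho\Vert\tilde q_1).
\]
The function $s\mapsto\exp(-e^{-s})$ is concave on $[0,\infty)$. By Jensen's inequality, the loss of the rule in an old round is at most $-\log Z_t$. Step 1 and \eqref{eq:var}--\eqref{eq:kl} now bound the regret by
\[
V+C\big(V/\xi+T\xi^{3/2}\big)\log^2T\le CV^{3/5}T^{2/5}\log^2T .
\]

To remove the knowledge of $V$, run this rule for each value $2^{-j}T\ge1$, $j\ge0$. Average the resulting strategies, with weights proportional to the exponential of minus their past losses. The same concavity shows that this adds at most $\log(1+\log_2T)$ to the regret of each rule. The upper bound follows.

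\emph{Step 5: The lower bound.} Suppose that a rule has regret at most $r$ over $n$ rounds against all fixed strategies. Feed it independent draws from $P$, and average the $n$ strategies it plays. By convexity, the expected excess loss of the average is at most $r/n$. By Markov's inequality, the average is $(\epsilon,1/8)$-accurate for every positive $\epsilon\ge8r/n$. Inequality \eqref{eq:low} rules this out at $\epsilon=c\min\{(S/n)^{3/5},1\}$. Hence $r\ge c\min\{S^{3/5}n^{2/5},n\}$.

Split the $T$ rounds into $k=\lfloor V/S\rfloor$ blocks, each of length at least $T/(2k)\ge S/2$. Apply the preceding bound to each block in turn, with the earlier requests fixed. The resulting comparator is constant on each block, so its volume is at most $kS\le V$. The total regret is at least $ckS^{3/5}(T/k)^{2/5}\ge cV^{3/5}T^{2/5}$. $\blacksquare$

\section{Proof of Theorem~\ref{thm:geom}}\label{app:geom}
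\emph{Upper bound.} Finite VC dimension implies $\alpha<1/2$ \cite[Chapter~5]{Mat}. Fix $\alpha'\in(\alpha,1/2)$, so that $\mathrm{disc}(m)=O(m^{\alpha'})$. Suppose that $m$ requests are $\eta$-shattered. Choose signs $a_j$ of discrepancy at most $\mathrm{disc}(m)$, separately for the requests of each file. The derivation of \eqref{eq:dual} holds with $C_y$ in place of $\B(y,1)$. Applying it to $d_j=a_j$ and $d_j=-a_j$ and adding gives $m\eta\le2S\,\mathrm{disc}(m)$.

Thus $v(\eta)\le H\eta^{-q}$ with $q=1/(1-\alpha')$, where $H$ depends only on $S$, $\mathcal C$ and $\alpha'$. Lemma~\ref{lem:erm} and the Poisson tail bound give $n_{\mathcal C}(\epsilon)=O(\epsilon^{-1-q/2})$. Now let $\alpha'\downarrow\alpha$.

\emph{Lower bound.} If $\alpha>0$, fix $\alpha'\in(0,\alpha)$; otherwise put $\alpha'=0$. We claim that, for arbitrarily large $k$, there are $k$ points and $k$ regions whose incidence matrix $A$ satisfies $|\det A|^{1/k}\ge k^{\alpha'}$.

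If $\alpha=0$, a nonsingular matrix suffices. One exists for every $k$, since infinitely many distinct indicator functions span a space of infinite dimension.

If $\alpha>0$, we use \cite[Theorem~2]{Det}: a system of $m'$ sets on $m$ points has discrepancy at most
\[
C\log(mm')\sqrt{\log m}\;\max_{k,A}|\det A|^{1/k},
\]
where $A$ ranges over the $k\times k$ submatrices of its incidence matrix. By the Sauer--Shelah lemma, the number $m'$ of traces is polynomial in $m$. So, for arbitrarily large $m$, some submatrix with $k\le m$ has $|\det A|^{1/k}\ge m^{\alpha'}$. Hadamard's inequality, $|\det A|^{1/k}\le\sqrt k$, forces $k\to\infty$. This proves the claim.

Let the user be uniform on the $k$ points, and let $\Lambda$ give mass $1/k$ to each of the $k$ regions. Apply Lemma~\ref{lem:est} with $M=L=1$. The functions $h^u=Au/(2k)$, $u\in[-1,1]^k$, form a convex set $\mathcal H\subset\mathbb R^k$ of volume $|\det A|k^{-k}\ge k^{(\alpha'-1)k}$. In the norm $\norm{h}=\norm{h}_2/\sqrt k$, a ball of radius $r$ has volume at most $(5r)^k$. With $r=k^{\alpha'-1}/15$, at least $3^k$ such balls are needed to cover $\mathcal H$.

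Let $G$ be the largest number of points of $\mathcal H$ that are pairwise more than $r$ apart and lie within $2r$ of a single point of $\mathcal H$. Fix $r'\ge r$ and $h\in\mathcal H$. Contracting towards $h$ shows that at most $G$ points of $\mathcal H$ within $2r'$ of $h$ can be pairwise more than $r'$ apart. That part of $\mathcal H$ is therefore covered by $G$ closed balls of radius $r'$ with centres in $\mathcal H$. All of $\mathcal H$ lies within distance $1$ of $0\in\mathcal H$, so iterating gives $G^{\lceil\log_2(1/r)\rceil}\ge3^k$. Hence $\log G\ge ck/\log k$.

Take $h^u$ uniform on such a set of $G$ points, and let $h^{u'}$ be the point within $2r$ of all of them. With $\epsilon=r^2/60$, inequality \eqref{eq:fano} holds with $\kappa=1/G$ and $\E\norm{h^u-h^{u'}}^2\le240\epsilon$. For large $k$ it gives
\[
n_{\mathcal C}(\epsilon)\ge\frac{ck}{\epsilon\log k},\qquad\text{where }k\asymp\epsilon^{-1/(2-2\alpha')}.
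\]
Letting $k\to\infty$, and then $\alpha'\to\alpha$, completes the proof. $\blacksquare$

\end{document}
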